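# Sequential Subspace Change-Point Detection from Adaptive Projections: The First-Order Minimax Delay in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a change in the covariance of a $k$-dimensional Gaussian stream, from the identity to a rank-one spiked matrix with unknown direction. Only $m$ adaptively chosen linear projections of each sample are observed, and the signal-to-noise ratio lies in a fixed interval $[\rho,\bar\rho]$. Let $\gamma$ be the required average run length (ARL) and let $L=\log(\gamma/k^2)$. When $m/k\to0$ and $L/m\to\infty$, we prove that the minimax expected detection delay (EDD) is asymptotic to
$$
\frac{k^2}{2\kappa_m\rho^2}\log\min\Big\{\frac Lm,\frac{k^2}{m^2}\Big\}+\frac{2L}{\rho-\log(1+\rho)},
$$
where $\kappa_1=1/2$, $\kappa_2=9/8$, and $\kappa_m=m-1$ for $m\ge3$. Thus, for $m\ll L\le k^2/m$, the optimal delay is *doubly* logarithmic in the ARL, whereas non-adaptive projections require a delay at least linear in $L$. The lower bound covers all adaptive sensing rules, and explicit procedures attain it.

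## 1. INTRODUCTION

A source that becomes active near a sensor array adds a rank-one component to the covariance of the recordings. Xie, Xie and Moustakides (2018) formulated its detection as the *emerging subspace* problem and proposed the Largest-Eigenvalue Shewhart chart and the Subspace-CUSUM procedure. The latter scores each sample through one projection, and needs the full vectors only to learn where to project. In a large array, a few projections may be all that the hardware supplies. This raises a basic question: what does the unknown direction cost when it must be learned through the same projections that provide the evidence?

Formally, the covariance of independent Gaussian vectors $x_t\in\mathbb R^k$ changes from $I_k$ to $I_k+\theta uu^\top$. At each time the observer selects $m$ projections, using everything seen so far. If $u$ were known, one projection would suffice, and the CUSUM delay would be proportional to $\log\gamma$. A projection chosen without knowledge of $u$ carries information of order only $k^{-2}$.

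We determine the minimax delay, with its constant, whenever $m=o(k)$ and $\log(\gamma/k^2)\gg m$. For example, take $m=1$ and a fixed $\theta=\rho$. If $k\to\infty$, $\gamma/k^2\to\infty$ and $\log\gamma\le k^2$, the minimax delay is
$$
(1+o(1))\,\frac{k^2}{\rho^2}\log\log\frac{\gamma}{k^2}. \tag{1.1}
$$
The second logarithm comes from feedback. A better aligned projection teaches the observer more about $u$, so both the alignment and the accumulated evidence can grow exponentially in time.

The contribution has two parts. On the theoretical side, we bound the growth of evidence for every sensing rule, with the exact exponent. The bound has no dimension-dependent slack. This is essential: for fixed $m$ and an ARL polynomial in $k$, only $O(\log k)$ units of evidence are needed, so a bound losing a factor $\log k$ would say nothing. On the methodological side, we construct procedures that achieve this growth from any state, without knowing when the change occurred.

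### 1.1. Related Work

For complete observations and fixed $k$, first-order optimality of Subspace-CUSUM was studied by Xie, Moustakides and Xie (2018). Lee et al. (2025) treated higher rank, and Bao et al. (2026) developed spectral monitoring in high dimension. Xie and Seversky (2016) considered low-rank change detection from non-adaptive sketches.

Adaptive choice of experiments goes back to Chernoff (1959). Change detection with controlled sensing was studied by Gopalan et al. (2021) and Veeravalli et al. (2024). For a fixed model and $\gamma\to\infty$, the delay is governed by the most informative action. This corresponds to the second term of our formula. The first term appears when the dimension grows.

The closest work concerns estimation. Ongie et al. (2017) proposed measuring along the current subspace estimate and in random orthogonal directions. Saad-Falcon et al. (2025) analyzed a two-measurement version of the iteration of Oja (1982). They obtained a warm-up of order $k^2\log k$, and matching bounds of order $k^2/t$ on the later estimation error. Lattimore and Hao (2021) showed in bandit phase retrieval that an adaptive learner can gain information at an increasing rate, using probes that mix the current estimate with a fresh direction. Our tracker builds on these ideas. Simchowitz et al. (2017) proved a logarithmic lower bound for matrix-vector queries by limiting the growth of alignment, and Kacham and Woodruff (2023) proved related bounds on rounds of linear measurements. These results do not give the dependence of detection time on the false alarm level. To our knowledge, even the order of (1.1) is new.

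Doubly exponential reliability through feedback is familiar from Schalkwijk and Kailath (1966). Our passage from information to delay follows Lai (1998). The information bound uses a linearization in the spirit of the extended Kalman filter, and random side observations reminiscent of Montanari (2008).

### 1.2. Organization

Section 2 defines the problem and Section 3 describes the procedures. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. PROBLEM SETUP

The noise variance is known and normalized to one. The independent vectors $x_t\in\mathbb R^k$ satisfy
$$
\begin{array}{ll}
x_t\sim\mathcal N(0,I_k), & t\le\tau,\\
x_t\sim\mathcal N(0,I_k+\theta uu^\top), & t>\tau.
\end{array}
$$
The change-point $\tau$, the unit vector $u$ and the signal-to-noise ratio $\theta\in[\rho,\bar\rho]$ are unknown. The numbers $0<\rho\le\bar\rho<\infty$ are fixed, and $\bar\rho=\rho$ is allowed.

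At time $t$ we observe only
$$
y_t=A_t^\top x_t,\qquad A_t\in\mathbb R^{k\times m},\quad A_t^\top A_t=I_m.
$$
Orthonormality entails no loss of generality. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and independent randomization variables $U_0,\dots,U_t$. A *sensing rule* chooses an $\mathcal F_{t-1}$-measurable $A_t$ for every $t$. It is *non-adaptive* if it uses only the randomization variables. A *procedure* consists of a sensing rule and a stopping time $T\ge1$.

The ARL is $\mathbb E_\infty[T]$, the mean stopping time without a change. We use the worst-case EDD of Lorden (1971),
$$
D(T)=\sup_{u,\theta}\ \sup_{\tau\ge0}\ \operatorname{ess\,sup}\ \mathbb E_\tau^{u,\theta}[(T-\tau)^+\mid\mathcal F_\tau],
\qquad D^*=\inf_{\mathbb E_\infty[T]\ge\gamma}D(T).
$$
The lower bounds will hold even for the smaller criterion of Pollak (1985),
$$
D'(T)=\sup_{u,\theta,\tau}\mathbb E_\tau^{u,\theta}[T-\tau\mid T>\tau].
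$$

Let $\mathcal I(x)=\frac12[x-\log(1+x)]$ and
$$
\kappa=\kappa_m=\max_{0\le c\le1}c(m+1-2c). \tag{2.1}
$$
The maximizer is $c_m=\min\{1,(m+1)/4\}$, and $m/2\le\kappa\le m$. Define
$$
n_*=\frac{k^2}{\kappa\rho^2},\qquad L=\log\frac{\gamma}{k^2},\qquad H=\frac12\log\min\Big\{\frac Lm,\frac{k^2}{m^2}\Big\}.
$$
Limits are taken along any sequence of triples $(k,m,\gamma)$ with
$$
m/k\to0,\qquad L/m\to\infty. \tag{2.2}
$$
Then $H\to\infty$, $k\ge me^H$ and $L\ge me^{2H}$. For fixed $m$, condition (2.2) says only that $k\to\infty$ and $\gamma/k^2\to\infty$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $C$ depend only on $\rho,\bar\rho$ and may change from line to line.

## 3. DETECTION PROCEDURES

We give two procedures, one for each range of the ARL. They share a subspace tracker. Put $\omega=\lceil H^{1/10}\rceil$. Every operation below uses new samples and new randomization.

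### 3.1. Subspace Tracker

A *reading* along a unit vector $v$ observes $v^\top x_t$. Let $\hat s(v,n)$ be the average of $(v^\top x_t)^2-1$ over $n$ readings.

A *probe* at $v$ draws a uniform orthonormal frame $\xi_1,\dots,\xi_m$ in $v^\perp$ and uses
$$
A=[\sqrt c\,v+\sqrt{1-c}\,\xi_1,\ \xi_2,\dots,\xi_m],\qquad c=c_m.
$$
From the observed coordinates $y^{(1)},\dots,y^{(m)}$ it forms
$$
g=\sqrt c\,\Big\{\sqrt{1-c}\,\big((y^{(1)})^2-1\big)\xi_1+y^{(1)}\sum_{i=2}^m y^{(i)}\xi_i\Big\}\in v^\perp. \tag{3.1}
$$

The tracker starts at any unit vector $v$ and repeats the following *cycle*.

1. **Seeding.** Draw a uniform orthonormal $m$-frame $\Xi$ in $v^\perp$, and observe $\Xi^\top x_t$ for $\lceil\omega n_*\rceil$ steps. Let $\hat w$ be a leading unit eigenvector of the uncentered sample covariance. Replace $v$ by $(v\pm\Xi\hat w)/\sqrt2$, with a fair random sign.
2. **Climbing.** Repeat the following update $\lceil\omega^3H^2\rceil$ times. Take $n_0=\lceil n_*/H^2\rceil$ probes at $v$, set $G=(\rho/k)\sum g$, and replace $v$ by $(v+G)/|v+G|$.
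3. **Screening.** Compute $\hat s=\hat s(v,\lceil n_*\rceil)$.

A cycle uses $(1+o(1))\omega^3n_*$ samples, almost all of them for climbing.

**Remark 3.1.** For $m=2$, measuring along $v$ and in one random orthogonal direction corresponds to $c=1$. The expression maximized in (2.1) then equals $1$. The optimal choice $c=3/4$ raises it to $9/8$.

### 3.2. Adaptive Shewhart Chart

If $L\le k^2/(m\omega^4)$, we stop at the end of the first cycle in which
$$
\hat s\ge6\sqrt{L/\lceil n_*\rceil}. \tag{3.2}
$$

### 3.3. Chart with Likelihood-Ratio Confirmation

If $L>k^2/(m\omega^4)$, a screening value $\hat s\ge\rho/(3\omega)$ suspends the tracker. We set $w=v$ and perform up to $\omega$ *rounds*, each with two parts.

1. **Refinement.** Let $n_1=\lceil\omega^4n_*\rceil$, and let $\bar g$ be the average of $n_1$ probes at $w$. Replace $w$ by the normalization of
$$
\frac{k-1}{\kappa}\,\bar g+\hat s(w,n_1)\,w. \tag{3.3}
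$$
2. **Test.** Take $n_2=\lceil(1+\omega^{-1/2})L/(\omega\mathcal I(\rho))\rceil$ readings along $w$. The round passes if
$$
\frac12\sum_t\Big\{\frac{\rho}{1+\rho}(w^\top x_t)^2-\log(1+\rho)\Big\}\ge\Big(1+\frac1\omega\Big)\frac L\omega. \tag{3.4}
$$

We stop if all $\omega$ rounds pass. At the first failure, the tracker begins a new cycle from its stored vector $v$. The summands in (3.4) are, up to scale, Subspace-CUSUM increments with the likelihood-ratio choice of drift.

## 4. THEORETICAL ANALYSIS

### 4.1. Minimax EDD

**Theorem 4.1 (Minimax delay).** *Under (2.2),*
$$
D^*=(1+o(1))\Big(Hn_*+\frac{L}{\mathcal I(\rho)}\Big). \tag{4.1}
$$
*The same formula holds for Pollak's criterion.*

The first term is the cost of searching for the subspace. It dominates when $L\le k^2/m$, and it stops increasing at $n_*\log(k/m)$. The second term is the time needed to collect evidence along the correct direction. For $m=1$, the theorem gives the following values, with $a$ fixed.

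| ARL $\gamma$ | First-order minimax EDD |
|---|---|
| $k^a$, $a>2$ | $\rho^{-2}k^2\log\log k$ |
| $\exp(k^a)$, $0<a\le2$ | $a\rho^{-2}k^2\log k$ |
| $\exp(ak^2\log k)$, $a>0$ | $(\rho^{-2}+a/\mathcal I(\rho))\,k^2\log k$ |
| $\exp(k^a)$, $a>2$ | $k^a/\mathcal I(\rho)$ |

**Remark 4.1.** The exact CUSUM that knows $u$ and $\theta=\rho$ has delay asymptotic to $\log\gamma/\mathcal I(\rho)$ (Lorden, 1971). Under (2.2), formula (4.1) shows that this benchmark is attainable to first order if and only if $L\gg(k^2/m)\log(k/m)$.

Without adaptation, the factor $\log(L/m)$ in the search cost is replaced by a factor of order at least $L/m$.

**Proposition 4.1 (Non-adaptive sensing).** *Under (2.2), every non-adaptive procedure with ARL at least $\gamma$ satisfies*
$$
D'(T)\ge\Big(\frac12-o(1)\Big)\frac{k^2L}{\rho^2m(m+2)}.
$$

### 4.2. Growth of Information under Arbitrary Sensing

When $\theta=\rho$, the Kullback–Leibler information in $y_t$ is $\mathcal I(\rho|A_t^\top u|^2)\le\rho^2|A_t^\top u|^4/4$. The next theorem bounds its sum and is the main step of the paper.

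**Theorem 4.2 (Growth of information).** *There are constants $h_0,C$, depending only on $\rho$, with the following property. Let $u$ be uniform on the unit sphere, $\theta=\rho$ and $\tau=0$. If $h\ge h_0$ and $me^{h+4\sqrt h}\le k$, then every sensing rule satisfies*
$$
\mathbb P\Big(\rho^2\sum_{t\le hn_*}|A_t^\top u|^4>me^{2h+8\sqrt h}\Big)\le\frac Ch.
$$

The difficulty is that the posterior of $u$ is not log-concave, and the sensing rule may try to exploit its shape. We introduce an auxiliary experiment whose natural parameter is affine in $z\approx\sqrt k\,u$. Its posterior is strongly log-concave. This lets us bound the exponential growth rate of the squared norm of its mean by $(1+o(1))/n_*$.

The two experiments could separate if the rule repeatedly measured a direction in which the linearization is poor. To rule this out, we reveal the signal, with noise, along a sparse random sample of the measured directions. Such a direction is then exposed, and the revealed values add too little information to affect the exponent.

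Appendix A proves Theorem 4.2. Appendix B deduces Proposition 4.1 and the lower bound in Theorem 4.1.

### 4.3. Analysis of the Procedures

Call $X=k(u^\top v)^2$ the *alignment* of the tracker.

**Lemma 4.1.** *Under (2.2), there is an integer $i_*=(1+o(1))H/\omega^3$ such that, after $i_*$ complete post-change cycles,*
$$
X\ge\min\{m\omega e^H,\ k/(2\omega)\}
$$
*with probability $1-o(1)$, uniformly in $u$, $\theta\in[\rho,\bar\rho]$ and the initial vector.*

**Theorem 4.3 (ARL and EDD).** *Under (2.2), the procedure of Section 3.2 or 3.3, selected according to $L$, eventually has ARL at least $\gamma$, and*
$$
D(T)\le(1+o(1))\big(Hn_*+L/\mathcal I(\rho)\big).
$$

Both are proved in Appendix C. Since $D'\le D$, Theorem 4.3 supplies the upper bound in Theorem 4.1 for both criteria.

## 5. CONCLUSION AND DISCUSSIONS

We determined the first-order minimax delay for detecting an emerging rank-one subspace from adaptive projections. It is the sum of a search cost and the classical evidence cost. In the range $m\ll L\le k^2/m$ the search cost dominates, and the delay is doubly logarithmic in the ARL.

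The results assume independent Gaussian samples, known noise variance, and a signal-to-noise ratio in a fixed interval. They do not cover $m$ proportional to $k$, or $L=O(m)$. The tuning in Section 3 was chosen to simplify the proofs, and its error terms vanish slowly, so we make no claim about performance at moderate sizes. Higher rank and the second-order term are left open.

## Appendix A: Proof of Theorem 4.2

Throughout, $h$ is sufficiently large and constants depend only on $\rho$.

We use three standard facts. Let $q$ have mean $\mu$ and density proportional to $\exp\{-z^\top Bz/2-V(z)\}$ on a convex set, where $B\succeq I$ and $V$ is convex. The inequality of Brascamp and Lieb (1976) bounds its covariance by $B^{-1}$. Applying it to all exponential tilts gives
$$
\mathbb E_q e^{a^\top(z-\mu)}\le e^{a^\top B^{-1}a/2}. \tag{A.1}
$$
By the variational formula for relative entropy, every $q'$ with mean $\mu'$ then satisfies
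$$
|\mu'-\mu|^2\le2\,\mathrm{KL}(q'\|q). \tag{A.2}
$$
Finally, suppose that $\mathbb Ee^{a^\top r}\le e^{a^\top Sa/2}$ for all $a$, that $W\succeq0$, and that $\|W\|\|S\|\le b<1$. Then
$$
\mathbb Ee^{r^\top Wr/2}\le\det(I-W^{1/2}SW^{1/2})^{-1/2}\le\exp\frac{\operatorname{tr}(WS)}{2(1-b)}. \tag{A.3}
$$
This follows by writing $e^{r^\top Wr/2}=\mathbb E_\xi e^{\xi^\top W^{1/2}r}$ for a standard normal $\xi$, as in Hsu et al. (2012).

*Step 1. The auxiliary experiment.* Set
$$
\epsilon=\rho/k,\qquad \Lambda=mh^2,\qquad \lambda=h^{-3},\qquad M_j=mh^{40}+(1+h^{-1/2})\Lambda j.
$$
Let $J$ be the largest integer with $M_J\le M_0e^{h+2\sqrt h}$. Divide time into epochs $j=0,\dots,J-1$ of lengths $N_j=\lfloor n_*\Lambda/M_j\rfloor$. We have
$$
M_J\le me^{h+3\sqrt h}\le ke^{-\sqrt h},\qquad J\le e^{2h},\qquad N_j\ge h. \tag{A.4}
$$
Comparison with an integral gives $h+\sqrt h-2\le\sum_{j<J}\Lambda/M_j\le2h$. Since $\epsilon^2n_*=1/\kappa$,
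$$
\sum_jN_j\ge hn_*,\qquad \epsilon^2\sum_jN_j\le\frac{4h}{m},\qquad \epsilon^2N_j\le\frac{\Lambda}{\kappa M_j}\le\frac{2}{mh^{38}}. \tag{A.5}
$$
Unless stated otherwise, sums over $t$ run over all these epochs.

For $b\in\mathbb R^m$, put $\Gamma(b)=\epsilon bb^\top/(1+\epsilon|b|^2)$. The true precision matrix of $y_t$ is $I_m-\Gamma(\sqrt kA_t^\top u)$. Differentiation gives
$$
\|D\Gamma(\beta)[r]\|_F^2\le2\epsilon^2\{|\beta|^2|r|^2+(\beta^\top r)^2\},\qquad \|D^2\Gamma(\beta)[r,r]\|_F\le C\epsilon|r|^2. \tag{A.6}
$$
For the first bound, split $r$ into components parallel and orthogonal to $\beta$. On these components the derivative is $\epsilon(\beta r^\top+r\beta^\top)$ multiplied by $(1+\epsilon|\beta|^2)^{-2}$ and $(1+\epsilon|\beta|^2)^{-1}$, respectively, and the two resulting matrices are orthogonal.

We define an experiment $\mathbb Q$ recursively. Draw $z$ from $q_0$, the standard normal law on $\mathbb R^k$ conditioned on $|z|\le2\sqrt k$. Let $\mathcal G_j$ contain all data and randomization before epoch $j$. Let $q_j$ be the posterior of $z$ given $\mathcal G_j$, and let $\mu_j$ be its mean. Put $\bar\mu_j=\mu_j$ if $|\mu_j|^2\le M_j$, and $\bar\mu_j=0$ otherwise. Epoch $j$ produces three kinds of data, in this order.

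1. The scalar $o_j=\bar\mu_j^\top z+\zeta_j$ is revealed.
2. At each time $t$ of the epoch, the sensing rule chooses $A_t$. With $\beta_t=A_t^\top\bar\mu_j$, the vector $y_t$ is centered normal with precision $I_m-\tilde\Gamma_t(z)$, where
$$
\tilde\Gamma_t(z)=\Gamma(\beta_t)+D\Gamma(\beta_t)[A_t^\top z-\beta_t].
$$
3. An independent uniform time $t_j$ in the epoch is drawn, and $t_j$ and $o'_j=A_{t_j}^\top z+\zeta'_j$ are revealed.

The noises $\zeta_j,\zeta'_j$ are independent and standard normal. The sensing rule uses only the $y_t$ and its own randomization, as it does in the true experiment.

By (A.4), $\|\tilde\Gamma_t(z)\|\le C\sqrt{M_J/k}\le1/h$ on the support of $q_0$. Hence the experiment is well defined. Since $\tilde\Gamma_t$ is affine and $\log\det$ is concave, every log-likelihood is concave in $z$. Therefore every posterior satisfies (A.1) with $B=I_k$. Once $o_j$ has been revealed, it satisfies (A.1) with $B=I_k+\bar\mu_j\bar\mu_j^\top$.

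*Step 2. Movement of the posterior mean in one epoch.* Let $\Delta_j=\mu_{j+1}-\mu_j$. We claim that
$$
\mathbb E_{\mathbb Q}\big[e^{\lambda|\Delta_j|^2/2}\mid\mathcal G_j\big]\le\exp\{(1+C/h)\lambda\Lambda/2\}. \tag{A.7}
$$
All expectations in this step are under $\mathbb Q$, given $\mathcal G_j$. Let $\nu_t$ be the posterior mean just before $y_t$ is observed, and put $r_t=A_t^\top(z-\nu_t)$.

Define a reference law for the data of the epoch that does not depend on $z$. It draws $o_j$ from $\mathcal N(\bar\mu_j^\top\mu_j,1+M_j)$. It draws each later observation as above, with $z$ replaced by the current posterior mean.

Let $\ell_1,\ell_2,\ell_3$ be the log-likelihood ratios of the three kinds of data, given $z$, against this reference. Let $\ell_0$ be the log-likelihood ratio of the marginal law of all the epoch's data against the reference. Then
$$
\log\frac{dq_{j+1}}{dq_j}(z)=\ell_1+\ell_2+\ell_3-\ell_0,\qquad \mathbb Ee^{-\ell_0}\le1.
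$$
As $4\lambda\le1$, we also have $\mathbb Ee^{-4\lambda\ell_0}\le1$. By (A.2), Jensen's inequality and Hölder's inequality,
$$
\mathbb Ee^{\lambda|\Delta_j|^2/2}\le\mathbb Ee^{\lambda(\ell_1+\ell_2+\ell_3-\ell_0)}\le\prod_{i=1}^3\big(\mathbb Ee^{4\lambda\ell_i}\big)^{1/4}. \tag{A.8}
$$

If $\nu$ is the posterior mean just before $o'_j$ is revealed, then
$$
\ell_1\le\tfrac12\log(1+M_j)+\frac{(o_j-\bar\mu_j^\top\mu_j)^2}{2(1+M_j)},\qquad \ell_3\le\tfrac12|o'_j-A_{t_j}^\top\nu|^2.
$$
Use (A.1), (A.3) and $\log(1+M_j)\le Cmh$. The factors for $\ell_1$ and $\ell_3$ in (A.8) are at most $e^{C\lambda mh}=e^{C\lambda\Lambda/h}$.

To treat $\ell_2$, let $\psi_t(s)$ be the log-moment generating function of its $t$-th summand, given $z$, the past and $A_t$. Put $E=D\Gamma(\beta_t)[r_t]$ and
$$
\varphi(x)=-\tfrac12\log\det\big(I_m-\tilde\Gamma_t(\nu_t)-xE\big).
$$
The Gaussian integral gives $\psi_t(s)=\varphi(1+s)-(1+s)\varphi(1)+s\varphi(0)$. On $[0,2]$ we have $\varphi''\le(1+C/h)\|E\|_F^2/2$. Thus $\psi_t(s)\le s(1+s)(1+C/h)\|E\|_F^2/4$ for $0\le s\le1$. By (A.6),
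$$
\psi_t(8\lambda)\le4\lambda(1+C/h)\epsilon^2\,r_t^\top W_tr_t,\qquad W_t=|\beta_t|^2I_m+\beta_t\beta_t^\top. \tag{A.9}
$$
Given the past data and $A_t$, the vector $r_t$ satisfies the hypothesis of (A.3) with
$$
S_t=I_m-\frac{\beta_t\beta_t^\top}{1+|\bar\mu_j|^2}.
$$
Writing $c=|\beta_t|^2/(1+|\bar\mu_j|^2)\in[0,1]$, we obtain
$$
\operatorname{tr}(W_tS_t)=(1+|\bar\mu_j|^2)\,c(m+1-2c)\le\kappa(1+M_j).
$$
This is where the constant (2.1) enters. Moreover, $\lambda\epsilon^2N_j\|W_t\|\le2\lambda\Lambda/\kappa\le4/h$. Hence (A.3), (A.5) and (A.9) give
$$
\mathbb Ee^{N_j\psi_t(8\lambda)}\le e^{4(1+C/h)\lambda\Lambda}.
$$
With sums restricted to epoch $j$, the variable $\exp\{8\lambda\ell_2-\sum_t\psi_t(8\lambda)\}$ has mean one. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb Ee^{4\lambda\ell_2}\le\big(\mathbb Ee^{\sum_t\psi_t(8\lambda)}\big)^{1/2}\le\Big(\frac1{N_j}\sum_t\mathbb Ee^{N_j\psi_t(8\lambda)}\Big)^{1/2}\le e^{2(1+C/h)\lambda\Lambda}.
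$$
Substitution into (A.8) proves (A.7).

For $t$ in epoch $j$, define the linearization residual $d_t=A_t^\top(z-\mu_j)$. Then $|d_t|^2\le2|r_t|^2+2|\nu_t-\mu_j|^2$. The vector $\nu_t-\mu_j$ is a conditional expectation of $\Delta_j$, so it also satisfies (A.7). Cauchy–Schwarz, (A.3) and $\lambda\Lambda=m/h$ now yield
$$
\mathbb E_{\mathbb Q}\big[e^{\lambda|d_t|^2/8}\mid\mathcal G_j\big]\le e^m. \tag{A.10}
$$

*Step 3. Three events of overwhelming probability under $\mathbb Q$.* Put $x=mh^{11}$, $R=200mh^4$ and $F=\lceil h^{10}\rceil$. Call epoch $j$ *flagged* if $|o'_j-A_{t_j}^\top\mu_j|^2>R$. Consider the events

- $E_1$: $|\mu_j|^2\le M_j$ for all $j<J$;
- $E_2$: fewer than $F$ epochs are flagged;
- $E_3$: $\epsilon^2\sum_t|d_t|^4\mathbf 1\{|d_t|^2>mh^{15}\}\le1$.

We show that
$$
\mathbb Q\big((E_1\cap E_2\cap E_3)^c\big)\le4e^{-x}. \tag{A.11}
$$

For $E_1$, put $s_0=0$ and $s_i=\mu_i^\top(I_k+\bar\mu_{i-1}\bar\mu_{i-1}^\top)^{-1}\mu_i$ for $i\ge1$. Note that $\mu_0=0$. By (A.1) and Jensen's inequality,
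$$
\mathbb E_{\mathbb Q}\big[e^{\mu_i^\top\Delta_i/h}\mid\mathcal G_i\big]\le e^{s_i/(2h^2)}.
$$
Apply the maximal inequality for nonnegative supermartingales to this bound and to (A.7). Outside an event of probability $2e^{-x}$, for all $j$,
$$
\sum_{i<j}|\Delta_i|^2\le(1+C/h)\Lambda j+\frac{2x}{\lambda},\qquad 2\sum_{i<j}\mu_i^\top\Delta_i\le\frac1h\sum_{i<j}s_i+2hx.
$$
The two left-hand sides add up to $|\mu_j|^2$. Suppose that $|\mu_i|^2\le M_i$ for all $i<j$. Then $s_i\le2+2|\Delta_{i-1}|^2$ for $1\le i<j$, and therefore
$$
|\mu_j|^2\le(1+C/h)\Lambda j+Cmh^{14}\le M_j.
$$
Induction gives $\mathbb Q(E_1^c)\le2e^{-x}$.

For $E_2$, note that $o'_j-A_{t_j}^\top\mu_j=d_{t_j}+\zeta'_j$. By (A.10) and Markov's inequality, epoch $j$ is flagged with conditional probability at most $e^{2m-\lambda R/16}\le e^{-10mh}$, given $\mathcal G_j$. The flag is $\mathcal G_{j+1}$-measurable, so these bounds multiply across epochs. Hence
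$$
\mathbb Q(E_2^c)\le J^Fe^{-10mhF}\le e^{-x}.
$$

For $E_3$, (A.5) and (A.10) bound the mean of the sum by $(4h/m)\,C\lambda^{-2}e^{m-mh^{12}/16}\le e^{-x}$. Markov's inequality completes the proof of (A.11).

*Step 4. Change of measure.* Realize the true experiment $\mathbb P$ as follows. Draw $z$ from $q_0$ conditioned on the shell
$$
\big|\,|z|^2/k-1\big|\le e^{-2h},
$$
and set $u=z/|z|$, which is uniform. Generate the side observations as in Step 1, but draw each $y_t$ from its true law. The quantities $\mu_j$ remain the same functions of the data as under $\mathbb Q$.

The density of $\chi_k^2/k$ is at least $\sqrt k/C$ within distance $k^{-1/2}$ of one. So the shell has $q_0$-probability at least $e^{-2h}/C$.

Let $\sigma$ be the first time $t$, say in epoch $j$, at which
$$
|\mu_j|^2>M_j\qquad\text{or}\qquad\epsilon^2\sum_{s\le t}|d_s|^4>mh^{10}.
$$
Put $\sigma=\infty$ if there is no such time. Given $z$, the event $\{\sigma\le t\}$ is determined before $y_t$ is drawn. Let $\tilde{\mathbb P}$ agree with $\mathbb P$, except that $y_t$ is drawn from its $\mathbb Q$-kernel for $t\ge\sigma$. The restrictions of $\mathbb P$ and $\tilde{\mathbb P}$ to $\{\sigma=\infty\}$ coincide.

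For $t<\sigma$ we have $A_t^\top z=\beta_t+d_t$. By (A.6), the shell condition and $M_J\le me^{2h}$,
$$
\|\Gamma(\sqrt kA_t^\top u)-\tilde\Gamma_t(z)\|_F\le2\epsilon e^{-2h}|A_t^\top z|^2+C\epsilon|d_t|^2\le C\epsilon(m+|d_t|^2).
$$
Both precision matrices have eigenvalues bounded below by a positive constant. The relative entropy between the two laws of $y_t$ is therefore at most $C\epsilon^2(m^2+|d_t|^4)$. The chain rule, (A.5) and the definition of $\sigma$ give
$$
\mathrm{KL}(\tilde{\mathbb P}\|\mathbb Q)\le Ch+Cmh+Cmh^{10}\le Cmh^{10}.
$$
By data processing, $\tilde{\mathbb P}(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb Q)+\log2$ for every event $E$. Thus (A.11) implies
$$
\tilde{\mathbb P}(E_1\cap E_2\cap E_3)\ge1-C/h. \tag{A.12}
$$

*Step 5. The switch at $\sigma$ is unlikely.* Let $f_j$ be the fraction of times in epoch $j$ with $|d_t|^2>R$. For a fixed vector $d$, we have $|d+\zeta'_j|\ge|d|$ with probability at least $1/2$. Hence, under $\tilde{\mathbb P}$, given $z$ and everything before $t_j$ is drawn, epoch $j$ is flagged with probability at least $f_j/2$.

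Sum this bound over the epochs that are preceded by fewer than $F$ flags. These epochs contain at most $F$ flags, so the expected sum of their $f_j$ is at most $2F$. On $E_2$ they are all the epochs. Consequently,
$$
\tilde{\mathbb P}\Big(E_2\cap\Big\{\sum_jf_j>hF\Big\}\Big)\le\frac2h. \tag{A.13}
$$

Suppose that $E_1,E_2,E_3$ hold and $\sum_jf_j\le hF$. Split the times according to whether $|d_t|^2$ is at most $R$, lies in $(R,mh^{15}]$, or is larger. By (A.5),
$$
\epsilon^2\sum_t|d_t|^4\le\frac{4h}{m}R^2+\frac{2}{mh^{38}}(mh^{15})^2hF+1\le Cmh^9<mh^{10}.
$$
So $\sigma=\infty$. By (A.12) and (A.13), $\mathbb P(\sigma=\infty)=\tilde{\mathbb P}(\sigma=\infty)\ge1-C/h$. On this event,
$$
\rho^2\sum_t|A_t^\top u|^4\le C\epsilon^2\sum_t(|\beta_t|^4+|d_t|^4)\le C\Big(\frac hmM_J^2+mh^{10}\Big)\le me^{2h+8\sqrt h}.
$$
The epochs cover all $t\le hn_*$, so the theorem follows. ∎

## Appendix B: Proof of the Lower Bounds

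The following lemma is the argument of Lai (1998), averaged over the direction.

**Lemma B.1.** *Fix $\eta\in(0,1)$, and let $L\to\infty$ and $1\le n\le Ck^2L$. For each procedure with ARL at least $\gamma$ there is a $\tau$ with $\mathbb P_\infty(T>\tau)>0$ such that*
$$
D'(T)\ge n\big\{\mathbb P(V\le(1-\eta)L)-o(1)\big\},\qquad V=\sum_{t=\tau+1}^{\tau+n}\mathcal I(\rho|A_t^\top u|^2).
$$
*Here $\mathbb P$ has uniform $u$, $\theta=\rho$ and change-point $\tau$, and is conditioned on $T>\tau$. The term $o(1)$ is uniform over procedures.*

*Proof.* Eventually $n<\gamma$. There is a $\tau\in\{0,n,2n,\dots\}$ with $\mathbb P_\infty(T>\tau)>0$ and
$$
\mathbb P_\infty(T\le\tau+n\mid T>\tau)\le n/\gamma.
$$
Otherwise $\mathbb E_\infty T\le n\sum_{j\ge0}\mathbb P_\infty(T>jn)<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$.

Let $Z$ be the log-likelihood ratio of the next $n$ observations, computed at the true $u$. With $a_t=\rho|A_t^\top u|^2\le\rho$, its increments have conditional mean $\mathcal I(a_t)$ and conditional variance $a_t^2/2\le C\mathcal I(a_t)$. Stop the centered sum just before the accumulated means exceed $(1-\eta)L$. Chebyshev's inequality gives
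$$
\mathbb P\big(Z>(1-\eta/2)L,\ V\le(1-\eta)L\big)\le C/(\eta^2L).
$$
Changing measure for each $u$ gives
$$
\mathbb P\big(T\le\tau+n,\ Z\le(1-\eta/2)L\big)\le e^{(1-\eta/2)L}\,n/\gamma\le CLe^{-\eta L/2}.
$$
Thus $\mathbb P(T>\tau+n)\ge\mathbb P(V\le(1-\eta)L)-o(1)$. The event $\{T>\tau\}$ is independent of $u$, and a supremum over $u$ is at least the average. ∎

*Proof of the lower bound in Theorem 4.1.* Fix $\eta\in(0,1/2)$ and take
$$
h=(1-\eta)H,\qquad n=\lfloor hn_*\rfloor+\lfloor(1-2\eta)L/\mathcal I(\rho)\rfloor.
$$
Then $n\le Ck^2L$. Eventually $me^{h+4\sqrt h}\le me^H\le k$, and $me^{2h+8\sqrt h}=o(L)$.

Given $T>\tau$, the history up to $\tau$ is independent of $u$. It can therefore be regarded as the initial randomization of a sensing rule. By Theorem 4.2, the first $\lfloor hn_*\rfloor$ terms of $V$ sum to $o(L)$ with probability $1-o(1)$. Each remaining term is at most $\mathcal I(\rho)$. Hence $\mathbb P(V\le(1-\eta)L)\to1$, and Lemma B.1 gives $D'(T)\ge(1-o(1))n$. Let $\eta\downarrow0$. ∎

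*Proof of Proposition 4.1.* For a non-adaptive rule, the matrices $A_t$ are independent of $u$, also given $T>\tau$. Thus $\mathbb E|A_t^\top u|^4=m(m+2)/(k(k+2))$. For $n=\lfloor k^2L/(\rho^2m(m+2))\rfloor$ we obtain $\mathbb EV\le L/4$, and so $\mathbb P(V\le L/2)\ge1/2$. Apply Lemma B.1 with $\eta=1/2$. ∎

## Appendix C: Proofs of Lemma 4.1 and Theorem 4.3

All estimates hold sufficiently far along the sequence (2.2), uniformly in $u$ and $\theta\in[\rho,\bar\rho]$. We repeatedly use $k\ge me^H$ and $n_*\ge k^2/(m\rho^2)$.

**Lemma C.1.** *For a post-change probe at $v$, with $\alpha=u^\top v$,*
$$
\mathbb Eg=\frac{\theta\kappa\alpha}{k-1}(u-\alpha v),\qquad \mathbb E|g|^2\le\kappa\{1+C(\alpha^2+k^{-1})\},
$$
$$
\mathbb E(u^\top g)^2\le Cm/k,\qquad \mathbb E|g|^4\le Cm^2.
$$

*Proof.* Put $a_i=\xi_i^\top u$ and $b_1=\sqrt c\,\alpha+\sqrt{1-c}\,a_1$. Given the frame, the mean of (3.1) is
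$$
\theta\sqrt c\,\Big\{\sqrt{1-c}\,b_1^2\xi_1+b_1\sum_{i\ge2}a_i\xi_i\Big\}.
$$
The law of the frame is invariant under a sign change of any column, and $\mathbb E[a_i\xi_i]=(u-\alpha v)/(k-1)$. Since $c\{2(1-c)+m-1\}=\kappa$, the formula for $\mathbb Eg$ follows.

Given the frame, $\mathbb E((y^{(1)})^2-1)^2\le2+Cb_1^2$, and $\mathbb E(y^{(1)}y^{(i)})^2\le1+C(b_1^2+a_i^2)$ for $i\ge2$. Together with $\mathbb Ea_i^2\le1/(k-1)$, this bounds $\mathbb E|g|^2$.

The variable $\sum_{i\ge2}a_iy^{(i)}$ is conditionally centered normal with variance at most $C\sum_ia_i^2$. Hence $\mathbb E(u^\top g)^2\le C\sum_i\mathbb Ea_i^2\le Cm/k$. The last bound follows from $|g|^2\le((y^{(1)})^2-1)^2+(y^{(1)})^2|y|^2$ and Gaussian moments. ∎

**Proof of Lemma 4.1.**

*Step 1. Climbing.* Let $\delta=n_0/n_*=(1+o(1))H^{-2}$. Let $X_j$ be the alignment after $j$ updates of one climbing phase, with $X_0>0$. We claim that, for a constant $C_0$,
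$$
X_j\ge\tfrac12\min\big\{X_0e^{(1-C_0/\omega)\delta j},\ k/\omega\big\}\quad\text{throughout the phase}, \tag{C.1}
$$
except with probability $C/X_0+C\omega^3/H^2$.

Consider one update, conditionally on its past. By Lemma C.1, the new value $\alpha'$ of $u^\top v$ satisfies
$$
\alpha'\sqrt{1+|G|^2}=\alpha(1+d+\zeta),
$$
where $d$ is deterministic, $\delta(1-\alpha^2)\le d\le C\delta$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le C\delta/X$. Independence of the probes also gives
$$
\mathbb E|G|^2\le\delta\{1+C(\alpha^2+k^{-1}+\delta)\},\qquad \mathbb E|G|^4\le C\delta^2.
$$
Put $\chi=|G|^2-\mathbb E|G|^2$. If $|\zeta|\le1/4$, the inequality $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ yields
$$
\log(X'/X)\ge\delta\{1-C(\alpha^2+\omega^{-1})\}+2\zeta-4\zeta^2-\chi. \tag{C.2}
$$
The first term is always at least $-C\delta$. It is at least $(1-C_0/\omega)\delta$ when $X<k/\omega$.

Stop at the first violation of (C.1). Up to that time,
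$$
\mathbb E\sum\zeta^2\le C/X_0+C\omega^4/k,\qquad \mathbb E\sum\chi^2\le C\omega^3/H^2.
$$
By the Doob and Markov inequalities, outside an event of the claimed probability, all stopped partial sums of $\zeta$, $\zeta^2$ and $\chi$ have absolute value at most $1/100$. Then every $|\zeta|\le1/10$, and the random terms of (C.2) sum to at least $-1/10$ over any interval.

Suppose that a first violation occurs at $j$. Sum (C.2) from the last $i<j$ with $X_i\ge k/\omega$, or from $0$ if there is none. Since $1/10+C\delta<\log2$, the result contradicts the violation. This proves (C.1).

*Step 2. Seeding.* Let $X$ and $X^+$ be the alignments before and after seeding, and let $b=\Xi^\top u$. If $k|b|^2\le X/4$, then $X^+\ge X/8$. Since $\mathbb E[k|b|^2]\le2m$,
$$
\mathbb P(X^+<X/8)\le8m/X. \tag{C.3}
$$
We next show that for each fixed $C_1$ there is a $p>0$ such that, from every $v$,
$$
\mathbb P(X^+\ge m/12+C_1)\ge p. \tag{C.4}
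$$
With the favorable sign, $X^+\ge\frac12\max\{X,k(b^\top\hat w)^2\}$. This settles the case $X\ge k/2$.

Otherwise, represent $|b|^2$ as $(1-X/k)\chi_m^2/\chi_{k-1}^2$, where the numerator consists of the first $m$ squares in the denominator. We have $\mathbb P(\chi_{k-1}^2\le3k/2)\to1$, and the central limit theorem gives $\inf_m\mathbb P(\chi_m^2\ge m+6C_1)>0$. So $k|b|^2\ge m/3+2C_1$ with probability bounded away from zero.

For $n\ge m$ Gaussian vectors in $\mathbb R^m$, the sample covariance satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{m/n}$ (Vershynin, 2018, Theorem 4.7.1). Given $\Xi$, we have $\Sigma=I_m+\theta bb^\top$, and the bound is at most $Cm/(k\sqrt\omega)$. Because $\hat w$ is a leading eigenvector,
$$
\theta(b^\top\hat w)^2\ge\theta|b|^2-2\|\hat\Sigma-\Sigma\|.
$$
Thus $k(b^\top\hat w)^2\ge k|b|^2-m/6$ with probability $1-o(1)$, which proves (C.4).

*Step 3. Successive cycles.* Set
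$$
K=\tfrac1{24}e^{(1-C_0/\omega)\omega^3},\qquad a_i=\min\{mK^i,k/(2\omega)\}.
$$
Choose $C_1$ so that the failure probability in (C.1) is at most $1/2$ when $X_0\ge C_1$. By (C.4), a cycle started anywhere ends with $X\ge a_1$ with probability at least $p/2$. Hence one of the first $\omega$ cycles does so with probability $1-o(1)$.

By (C.1) and (C.3), a cycle started with $X\ge a_i$ ends with $X\ge a_{i+1}$, except with probability
$$
C\big(K^{-i}+\omega m/k+\omega^3/H^2\big).
$$
Take $i_*=\omega+\lceil(H+\log\omega)/\log K\rceil=(1+o(1))H/\omega^3$. These probabilities sum to $o(1)$ over $1\le i\le i_*$. After $i_*$ cycles, the alignment is therefore at least $\min\{m\omega e^H,k/(2\omega)\}$ with probability $1-o(1)$. ∎

**Proof of Theorem 4.3.**

*Step 1. ARL.* Without a change, readings are conditionally independent standard normal variables, whatever their direction.

For the chart (3.2), use $\mathbb P(\chi_n^2-n\ge2\sqrt{nx}+2x)\le e^{-x}$ (Laurent and Massart, 2000), with $n=\lceil n_*\rceil$ and $x=2L\le n$. Each cycle causes an alarm with conditional probability at most $e^{-2L}$. Each cycle has length at least $n_*$, so
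$$
\mathbb E_\infty T\ge n_*e^{2L}\ge k^2e^L=\gamma.
$$

For the confirmed chart, the exponential of the left side of (3.4) has conditional mean one. By Markov's inequality, all $\omega$ rounds pass with conditional probability at most $e^{-L-L/\omega}$. Hence $\mathbb E_\infty T\ge n_*e^{L+L/\omega}\ge\gamma$, because $L/\omega\ge k/\omega^5\ge\log(m\rho^2)$.

*Step 2. Reduction of the EDD bound.* It suffices to find a deterministic integer
$$
\bar n\le(1+o(1))\big(Hn_*+L/\mathcal I(\rho)\big)
$$
with the following property: from every state, if all future samples are post-change, the procedure stops within $\bar n$ steps with probability $1-o(1)$, uniformly in the state. Applying this to consecutive intervals of length $\bar n$ bounds the conditional mean delay by $\bar n/(1-o(1))$, for every pre-change history.

*Step 3. The Shewhart chart.* Here $me^H=\sqrt{mL}\le k/\omega^2$. Finish the current cycle and run $i_*$ more. By Lemma 4.1, with probability $1-o(1)$ we have $X\ge\omega\sqrt{mL}/2$. The screening statistic then has conditional mean
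$$
\theta X/k\ge(\omega/2)\sqrt{L/n_*}
$$
and conditional variance at most $C/n_*$. It satisfies (3.2) with probability $1-o(1)$. The time used is at most $(1+o(1))Hn_*$.

*Step 4. The confirmed chart.* Here $me^H\ge k/\omega^2$ and $L\ge k/\omega^4$. Lemma 4.1 therefore gives $(u^\top v)^2\ge1/(2\omega)$ after $i_*$ cycles, with probability $1-o(1)$. Call a unit vector $w$ *good* if $(u^\top w)^2\ge\rho/(4\bar\rho\omega)$. We need three facts about operations on post-change samples.

(a) A screening value is within $\rho/(12\omega)$ of $\theta(u^\top v)^2$, except with probability $C\omega^2/k$. When it is this accurate, confirmation starts if $(u^\top v)^2\ge1/(2\omega)$, and starts only if $v$ is good.

(b) A round that starts from a good vector passes and ends with a good vector, except with probability $C/\omega^2$. Indeed, by Lemma C.1 the vector (3.3) has mean $\theta(u^\top w)u$ and mean squared error at most $C/\omega^4$. Its normalization $w'$ thus satisfies $\mathbb E[1-(u^\top w')^2]\le C/\omega^3$. So $(u^\top w')^2\ge1-1/\omega$, except with probability $C/\omega^2$. In that case each increment on the left side of (3.4) has mean at least $\mathcal I(\rho)-C/\omega$ and bounded variance. The mean of the sum exceeds the threshold by at least $L/(2\omega^{3/2})$. The test then fails with probability at most $C\omega^2/L\le C/\omega^2$.

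(c) A test along a vector that is not good passes with probability $o(1)$. Its increments have negative mean for large $\omega$, since $\rho/(1+\rho)<\log(1+\rho)$. Chebyshev's inequality bounds the probability by $C\omega/L$.

Start from any state and finish the cycle or round in progress. Unless the procedure has stopped, it now begins a new cycle or a new round.

If it begins a round and that round fails, a new cycle begins. If the round passes, then by (c) its tested vector is good, outside an event of probability $o(1)$. By (b), all remaining rounds then pass with probability $1-O(1/\omega)$.

From the beginning of a new cycle, Lemma 4.1 and (a) show that, with probability $1-o(1)$, the first confirmation starts within $i_*$ cycles and starts from a good vector. By (b), it produces an alarm with probability $1-O(1/\omega)$.

Thus, with probability $1-o(1)$, the procedure stops within $i_*+1$ cycles and $\omega+2$ rounds. Since $\omega^5=o(H)$, their total length is
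$$
(1+o(1))Hn_*+(\omega+2)(2n_1+n_2)=(1+o(1))\Big(Hn_*+\frac L{\mathcal I(\rho)}\Big).
$$
Step 2 completes the proof. ∎

## REFERENCES

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22, 366–389.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30, 755–770.

Gopalan, A., Lakshminarayanan, B. and Saligrama, V. (2021). Bandit quickest changepoint detection. *Advances in Neural Information Processing Systems* 34.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17.

Kacham, P. and Woodruff, D. P. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

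Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44, 2917–2929.

Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. arXiv:2106.01660.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Lee, J., Xie, Y., Park, Y., Hindes, J., Schwartz, I. B. and Priebe, C. (2025). Multi-rank subspace change-point detection with application in monitoring robotic swarms. arXiv:2506.18562.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 42, 1897–1908.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 385–403.

Oja, E. (1982). Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology* 15, 267–273.

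Ongie, G., Hong, D., Zhang, D. and Balzano, L. (2017). Enhanced online subspace estimation via adaptive sensing. *Asilomar Conference on Signals, Systems, and Computers*.

Pollak, M. (1985). Optimal detection of a change in distribution. *Annals of Statistics* 13, 206–227.

Saad-Falcon, A., Ancelin, B. and Romberg, J. (2025). Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, Part I. *IEEE Transactions on Information Theory* 12, 172–182.

Simchowitz, M., El Alaoui, A. and Recht, B. (2017). On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.

Veeravalli, V. V., Fellouris, G. and Moustakides, G. V. (2024). Quickest change detection with controlled sensing. *IEEE Journal on Selected Areas in Information Theory* 5.

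Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, L., Moustakides, G. V. and Xie, Y. (2018). First-order optimal sequential subspace change-point detection. arXiv:1806.10760.

Xie, L., Xie, Y. and Moustakides, G. V. (2018). Sequential subspace change-point detection. arXiv:1811.03936.

Xie, Y. and Seversky, L. (2016). Sequential low-rank change detection. arXiv:1610.00732.
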